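# Parameter-free FedProx without Interpolation: The Exact Rate of the Loss-Difference Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

FedProxLoD and FedProxWLoD choose the proximal weight of FedProx by a "loss difference over distance" rule, modelled on the single-node methods DoG and DoWG. Their $\widetilde{\mathcal O}(T^{-1/2})$ guarantee was derived under interpolation, meaning that all clients share a minimizer. We ask what these rules do when the clients disagree about the optimum. The inequality they share with DoG then gives no convergence at all. We prove that FedProxLoD nevertheless converges, on unbounded domains and without damping. Its worst-case rate is, up to logarithms, exactly
$$T^{-(2-\sqrt2)/4}\approx T^{-0.146}.$$
FedProxWLoD, the empirically stronger variant, can fail to make any progress. More generally, we determine the exponent when the FedProxLoD weight is multiplied by any constant $c>1/\sqrt2$, and we show that convergence fails for $c<1/\sqrt2$. The lower bounds use two clients in three dimensions.

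## 1 Introduction

Distance over Gradient (DoG; Ivgi et al., 2023) and its weighted version DoWG (Khaled et al., 2023) make the learning rate proportional to the distance travelled so far. This creates a feedback loop, since longer steps increase the distance and a larger distance lengthens the steps. Ivgi et al. observed that the iterates can run away on pathological examples. The guarantees for these methods therefore assume bounded iterates or damp the step size by logarithmic factors.

The paper *FedProx-based Heterogeneity-aware Parameter-free Federated Learning*, cited below as [LoD], carries these rules over to Federated Learning (FL). It sets the proximal weight of FedProx (Li et al., 2020) by the DoG and DoWG formulas, with a server–client *loss difference* in place of the squared gradient norm. It controls the feedback loop by assuming interpolation, under which the distance to the solution never increases.

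Without interpolation, FedProx is biased: its fixed points need not minimize the global loss (Pathak & Wainwright, 2020). A suitable predetermined schedule of weights removes the bias (Malekmohammadi et al., 2021). Under the loss-difference rule, however, the bias moves the iterates, the movement lowers the weight, and a lower weight enlarges the bias. We ask whether this loop stabilizes itself, and at what cost. Recent work treats other adaptive federated methods (Wang et al., 2026) and minimax rates under interpolation (Novoselov et al., 2026), but we know of no result on this question.

**Table 1:** Error after $T$ rounds for convex losses. Here $G$ is a Lipschitz constant, $\zeta$ is the heterogeneity, and $D$ is the distance scale.

| Algorithm | What controls the iterates | Error |
|---|---|---|
| DoG, DoWG | bounded domain or damping | $\widetilde{\mathcal O}(GD\,T^{-1/2})$ |
| FedProxLoD, FedProxWLoD [LoD] | interpolation | $\widetilde{\mathcal O}(\sqrt{\zeta G}\,D\,T^{-1/2})$ |
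| **FedProxLoD** (this work) | nothing assumed | $\widetilde\Theta(\zeta D\,T^{-(2-\sqrt2)/4})$ |
| **FedProxWLoD** (this work) | nothing assumed | $\Omega(\zeta D)$ |

Our contributions are as follows.

**Convergence without interpolation (in Section 4).** We prove that the undamped FedProxLoD rule converges at a polynomial rate, with no Lipschitz or smoothness bound on the losses. The single-node rule that satisfies the same one-step inequality can stall (Proposition 1). The proof therefore has to use structure beyond the analogy with DoG.

**Matching lower bounds (in Section 5).** One family of instances shows that our exponent is exact for every multiplier $c>1/\sqrt2$. The same family shows that smaller multipliers fail, and that FedProxWLoD fails. In particular, interpolation cannot be dropped from the analysis in [LoD].

## 2 Setups

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathcal X\subset\mathbb R^m$, starting from $x_0\in\mathcal X$. The norm is Euclidean.

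**Assumption 1** (Convex). *Each $f_i:\mathbb R^m\to\mathbb R$ is convex.*

**Assumption 2** (Domain). *$\mathcal X$ is closed and convex, and possibly unbounded.*

**Assumption 3** (Minimizer). *$f$ attains its minimum $f^*$ over $\mathcal X$ at some point $x^*$.*

**Assumption 4** (Heterogeneity). *$f_i-f_{i'}$ is $\zeta$-Lipschitz for all clients $i,i'$, where $\zeta>0$.*

We write $d_t=\|x_t-x^*\|$, $D_0=d_0$ and $(a)_+=\max\{a,0\}$. The error after $T$ rounds is
$$\varepsilon_T=\min_{1\le t\le T}f(x_t)-f^*.$$

**Remark 1.** For differentiable losses, Assumption 4 is the heterogeneity assumption of [LoD]. That paper also assumes twice differentiable, $G$-Lipschitz losses and interpolation. Its Theorem 2 does not list interpolation, but the proof uses it through Lemmas 3 and 8, and its Table 1 records it. Our lower bounds hold under all the other assumptions of [LoD].

## 3 Preliminaries

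### 3.1 FedProxLoD and FedProxWLoD

Let $\lambda_t=1/\mu_t$ be the inverse proximal weight. One round of FedProx is
$$x_{t+1,i}=\arg\min_{z\in\mathcal X}\Big(f_i(z)+\frac{\|z-x_t\|^2}{2\lambda_t}\Big),\qquad x_{t+1}=\frac1n\sum_i x_{t+1,i}.\tag{1}$$
The loss difference is
$$\Delta_{t+1}=\frac1{\lambda_t}\Big(f(x_{t+1})-\frac1n\sum_i\Big[f_i(x_{t+1,i})+\frac{\|x_{t+1,i}-x_t\|^2}{2\lambda_t}\Big]\Big)_+ .$$
Given $r_0,u_0>0$, the weight is determined by
$$r_{t+1}=\max\{r_t,\|x_{t+1}-x_0\|\},\qquad u_{t+1}=u_t+r_{t+1}^{2j-2}\Delta_{t+1},\qquad \lambda_t=\frac{r_t^{\,j}}{c\sqrt{u_t}}.\tag{2}$$
The case $j=1$ is FedProxLoD and $j=2$ is FedProxWLoD. The rules of [LoD] have $c=1$.

This is the recursion analysed in [LoD] (its equations (3) and (6), and its Appendix C). The pseudocode there centres the proximal term at the best averaged model instead. Neither that analysis nor ours covers this recentring.

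Throughout, $K$ and $k$ denote large and small positive constants that may change from line to line. They depend only on $c$, $j$ and the dimensionless ratio $u_0/(\zeta^2r_0^{2j-2})$.

### 3.2 The proximal average

For $x\in\mathcal X$, define
$$P_\lambda(x)=\min\Big\{\frac1n\sum_i\Big[f_i(z_i)+\frac{\|z_i-x\|^2}{2\lambda}\Big]\;:\;z_i\in\mathcal X,\ \frac1n\sum_i z_i=x\Big\}.$$
This is the *proximal average* of the losses (Bauschke et al., 2008). Its proximal map is known to be the average of their proximal maps, and Yu (2013) used it to approximate sums of Lipschitz functions. We need the following properties, proved in Appendix A.

**Lemma 1.** *Under Assumptions 1–4:*

*(a) $P_\lambda$ is convex, and $f-\lambda\zeta^2/2\le P_\lambda\le f$.*

*(b) If $y\in\mathcal X$, $0<\theta\le1$ and $\lambda'\ge\theta\lambda$, then $P_{\lambda'}(\theta y+(1-\theta)x^*)\le\theta P_\lambda(y)+(1-\theta)f^*$.*

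*(c) $\Delta_{t+1}\le\zeta^2/2$, and for every $y\in\mathcal X$,*
$$P_{\lambda_t}(x_{t+1})\le P_{\lambda_t}(y)-\frac{\langle x_{t+1}-x_t,\,x_{t+1}-y\rangle}{\lambda_t},\tag{3}$$
$$\lambda_t\Delta_{t+1}\ge f(x_{t+1})-P_{\lambda_t}(y)+\frac{\|x_{t+1}-y\|^2-\|x_t-y\|^2}{2\lambda_t}.\tag{4}$$

Taking $y=x^*$ in (4) recovers Lemma 2 of [LoD], the inequality behind the analogy with DoG:
$$f(x_{t+1})-f^*\le\frac{d_t^2-d_{t+1}^2}{2\lambda_t}+\lambda_t\Delta_{t+1}.\tag{5}$$

## 4 Convergence without Interpolation

**Limits of the analogy.** Inequality (5) and a bound on $\Delta_t$ do not imply convergence.

**Proposition 1.** *Consider subgradient descent $x_{t+1}=x_t-\lambda_tg_t$ with the rule (2), where $\Delta_{t+1}=\|g_t\|^2/2$ and $j=c=r_0=u_0=1$. For every $T$, there are a $2$-Lipschitz convex function with $D_0=1$ and a choice of subgradients such that (5) holds for all $t<T$, yet $f(x_t)-f^*=1/16$ for all $t\le T$.*

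**Main idea.** FedProx can move away from $x^*$ only by descending into a region where $P_\lambda<f^*$. By Lemma 1(a), the normalized depth $(f^*-P_\lambda)/\lambda$ of this region is at most $\zeta^2/2$. We show that the depth must grow like a power of $r_t$, which bounds $r_t$.

The following heuristic predicts the power. Suppose that $f$ is flat along a ray while $P_\lambda-f^*\approx-\varepsilon r^\beta$ at distance $r$. Convexity requires $\beta\le1$. The rule (2) with $j=1$ then gives $u\propto r^{c^2/\beta}$, so the depth grows like $\varepsilon r^{\beta+c^2/(2\beta)-1}$. The slowest growth has exponent
$$\kappa(c)=\min_{0<\beta\le1}\Big(\beta+\frac{c^2}{2\beta}-1\Big)=\begin{cases}\sqrt2\,c-1,&c\le\sqrt2,\\ c^2/2,&c\ge\sqrt2.\end{cases}\tag{6}$$
The key lemma shows that, up to logarithms, no trajectory in any dimension travels farther than this heuristic predicts.

**Lemma 2** (Self-stabilization). *Suppose that Assumptions 1–4 hold, $j=1$, $c>1/\sqrt2$, $D\ge\max\{D_0,r_0\}$ and $T\ge K$. Let $f^*\le\ell\le f^*+\varepsilon_T$ and $\varepsilon>0$. If some $y^\circ\in\mathcal X$ satisfies $\|y^\circ-x^*\|\le D$ and $P_{D/\zeta}(y^\circ)\le\ell-\varepsilon$, then*
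$$r_T\le KD(\log T)^K\Big(1+\frac{\zeta D}{\varepsilon}\Big)^{1/\kappa(c)+K/\log T}.$$

**Convergence analysis.** Inequality (5) bounds $\varepsilon_T$ by roughly $\zeta(D+r_T)/\sqrt T$. Lemma 2 with $y^\circ=x^*$ bounds $r_T$ in terms of $\varepsilon_T$. Combining the two bounds gives the exponent
$$\alpha(c)=\frac{\kappa(c)}{2(1+\kappa(c))}=\begin{cases}\dfrac12-\dfrac1{2\sqrt2\,c},&1/\sqrt2<c\le\sqrt2,\\[2mm] \dfrac12-\dfrac1{c^2+2},&c\ge\sqrt2.\end{cases}$$
In particular, $\alpha(1)=(2-\sqrt2)/4$.

**Theorem 1** (Convergence rate of FedProxLoD). *Suppose that Assumptions 1–4 hold, $j=1$ and $c>1/\sqrt2$. Put $D=\max\{D_0,r_0\}$ and $L=\log(TD/r_0)$, and let $T\ge\max\{3,KL\}$. Then:*

*(i) $\varepsilon_T\le KL^K\,\zeta D\,T^{-\alpha(c)}$.*

*(ii) On each fixed instance, $\varepsilon_T=\mathcal O(T^{-1/2}\log^KT)$, with a constant that depends on the instance.*

*(iii) Under interpolation, $\varepsilon_T\le KL^2\,\zeta D\,T^{-1/2}$.*

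The proof is in Appendix B. Part (iii) removes the dependence on $G$ from the rate in [LoD]. The next section shows that the constant in (ii) cannot be bounded in terms of $\zeta$, $G$, $D$ and the initialization.

## 5 Lower Bounds

### 5.1 Instances

For $0<\beta\le1$, let $\psi(a)=(1+a)^\beta$ for $a\ge0$ and $\psi(a)=1+\beta a$ for $a<0$. This function is concave. For $0<\varepsilon\le1$, the two clients hold
$$f_\pm(a,b,s)=\max\big\{-\varepsilon\psi(a),\ \ \pm s,\ \ \varepsilon|b-1|\pm2s\big\},\tag{7}$$
with $\mathcal X=\mathbb R^3$ and $x_0=0$.

To make progress, the algorithm must move $b$ towards $1$, and only the third piece depends on $b$. When the proximal weight is small, each client escapes this piece by moving $s$. The clients move $s$ in opposite directions, so averaging cancels their moves. Meanwhile both increase $a$, which inflates $r_t$ and keeps the weight small.

### 5.2 Results

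**Theorem 2** (Lower bounds). *Fix $r_0,u_0,\zeta,c>0$. In each case below, there are two convex $(\zeta/2)$-Lipschitz losses on $\mathbb R^3$ that satisfy Assumptions 1–4 with $D_0=r_0$, and the stated bound holds for every $\hat x\in\operatorname{conv}\{x_0,\dots,x_T\}$.*

*(i) If $j=1$ and $c>1/\sqrt2$, then for every $T\ge1$ some instance gives*
$$f(\hat x)-f^*\ge k\,\zeta D_0\,T^{-\alpha(c)}.$$

*(ii) If $j=1$ and $c<1/\sqrt2$, or if $j=2$ and $c<\sqrt2$, then a single instance gives*
$$f(\hat x)-f^*\ge k\,\zeta D_0\quad\text{for all }T.$$

*For any given $T$, the losses can be chosen infinitely differentiable.*

The proof is in Appendix C. The bounds cover the convex hull of the iterates, so neither averaging nor selecting the best model helps. They hold even when $r_0$ equals the true distance to the solution.

## 6 Conclusion

Without interpolation, the two loss-difference rules behave very differently. FedProxLoD stabilizes itself, with exact worst-case exponent $(2-\sqrt2)/4$, while FedProxWLoD need not converge. The stabilization comes from the bounded depth of the proximal average, which the one-step inequality shared with DoG does not capture.

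## A Proofs for Lemma 1 and Proposition 1

*Proof of Lemma 1.* (a) Partial minimization preserves convexity, and taking $z_i=x$ gives $P_\lambda\le f$. The functions $h_i=f_i-f$ are $\zeta$-Lipschitz and sum to zero. For feasible $z_i$, Jensen's inequality gives
$$\frac1n\sum_i f_i(z_i)=\frac1n\sum_i\big[f(z_i)+h_i(z_i)-h_i(x)\big]\ge f(x)-\frac\zeta n\sum_i\|z_i-x\|.$$
The lower bound follows from $s^2/(2\lambda)-\zeta s\ge-\lambda\zeta^2/2$.

(b) Replace the optimal points $z_i$ for $P_\lambda(y)$ by $\theta z_i+(1-\theta)x^*$. Use convexity for the losses, and $\theta^2/\lambda'\le\theta/\lambda$ for the penalty.

(c) If the $z_i$ have mean $\bar z$, then
$$\frac1n\sum_i\|z_i-x_t\|^2=\frac1n\sum_i\|z_i-\bar z\|^2+\|\bar z-x_t\|^2.$$
The clients in (1) jointly minimize the average of their objectives. Hence $x_{t+1}$ minimizes $P_{\lambda_t}(x)+\|x-x_t\|^2/(2\lambda_t)$ over $\mathcal X$, and
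$$\lambda_t\Delta_{t+1}=\Big(f(x_{t+1})-P_{\lambda_t}(x_{t+1})-\frac{\|x_{t+1}-x_t\|^2}{2\lambda_t}\Big)_+.$$
Part (a) now gives $\Delta_{t+1}\le\zeta^2/2$. The optimality condition for $x_{t+1}$ is (3). Substituting (3) into the last display and expanding the inner product gives (4). ∎

*Proof of Proposition 1.* Let $x_0,e_0,\dots,e_T$ be orthonormal. Put $N_t=\|x_t\|^2$ and run the recursion with $g_t=x_t/(16N_t)+e_t$. Then $x_t\in\operatorname{span}(x_0,e_0,\dots,e_{t-1})$, so $\langle g_t,x_t\rangle=1/16$ and $\|g_t\|\ge1$.

We show by induction that $\lambda_t^2\ge1/3$. If this holds at all $s<t$, then
$$N_{s+1}-N_s=\lambda_s^2\|g_s\|^2-\lambda_s/8\ge\tfrac34\lambda_s^2\|g_s\|^2\ge\tfrac12(u_{s+1}-u_s).\tag{8}$$
Thus $N_s$ increases, and $\lambda_s\le r_s\le2N_s$. Each step therefore multiplies $x_s$ by a number in $[0,1]$ and subtracts $\lambda_se_s$. It follows that $\langle x_t,x_0\rangle\le1$, and so
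$$r_t^2\ge\max\{1,N_t-1\}\ge\max\{1,(u_t-1)/2\}\ge u_t/3.$$
This completes the induction.

Let $f(x)=\max\{0,\langle g_0,x\rangle,\dots,\langle g_T,x\rangle\}$, which is $2$-Lipschitz and minimized at $x^*=0$. For $s\ge t$, Cauchy–Schwarz gives $\langle g_s,x_t\rangle\le1/16$. For $s<t$, the same bound holds because $\langle x_s,x_t\rangle\le N_s$ and $\langle e_s,x_t\rangle\le0$. Hence $f(x_t)=1/16$ and $g_t\in\partial f(x_t)$. The equality in (8) is (5). ∎

## B Convergence Analysis of FedProxLoD

In this appendix, $j=1$, $c>1/\sqrt2$, $\kappa=\kappa(c)>0$ and $D\ge\max\{D_0,r_0\}$.

### B.1 Two consequences of (5)

These two lemmas follow the pattern of the DoG analysis (Ivgi et al., 2023).

**Lemma 3.** *For all $t$, $r_t\le2D(u_t/u_0)^8$ and $r_{t+1}\le K(r_t+D)$.*

*Proof.* Let $R_t=\max\{D,d_0,\dots,d_t\}$, so that $r_t\le2R_t$ and $R_t\le r_t+D$. By (5) and $c^2>1/2$,
$$R_{t+1}^2\le R_t^2(1+16\Delta_{t+1}/u_t)\le R_t^2(u_{t+1}/u_t)^{16}.$$
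Iterating gives the first claim. The second follows from $u_{t+1}/u_t\le1+\zeta^2/(2u_0)$. ∎

**Lemma 4.** *If $T\ge\max\{3,KL\}$, then $\varepsilon_T\le KL\zeta(D+r_T\log T)/\sqrt T$.*

*Proof.* Group the indices $0,\dots,T$ by the value of $\lfloor\log_2(r_t/r_0)\rfloor$. By Lemma 3 there are $N\le KL$ groups. Since $T\ge 2N$, some group $\{s,\dots,s'\}$ has $s'-s\ge T/(2N)$. Put $r=r_s$, so that $r\le r_t\le2r$ in this group. Multiplying (5) by $2\lambda_t$ and summing gives
$$2\varepsilon_T\sum_{t=s}^{s'-1}\lambda_t\le d_s^2-d_{s'}^2+\frac{8r^2}{c^2}\sum_{t<T}\frac{\Delta_{t+1}}{u_t}\le4r(2D+4r)+Kr^2\log T.$$
Here we used $\Delta_{t+1}/u_t\le K\log(u_{t+1}/u_t)$ and $u_T\le K\zeta^2T$. Finally, $\lambda_t\ge r/(K\zeta\sqrt T)$ throughout the group. ∎

### B.2 Proof of Lemma 2

**Proof sketch.** We maintain a point $y_t$ of known depth. If the iterate leaves a certain ball around $y_t$, it has found a deeper point, which replaces $y_t$. When $\lambda_t$ decreases, we contract $y_t$ towards $x^*$ to preserve its normalized depth. We then compare the total gain in depth with the growth of $r_t$.

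**Step 1: Starting time.** Put $\eta=1/\log T$, which is small because $T\ge K$. Choose $\Lambda$ with $4\le\Lambda\le K\log^{16}T$ such that
$$\eta\Lambda\ge4+\log(u_T/u_0),\qquad u_0(\Lambda/2)^{1/8}\ge\zeta^2/\eta^2.$$
If $r_T<\Lambda D$, there is nothing to prove. Otherwise, let $t_0$ be the first index with $r_{t_0}\ge\Lambda D$. Lemma 3 gives
$$r_{t_0}\le K\Lambda D,\qquad u_t\ge\zeta^2/\eta^2\quad(t\ge t_0).\tag{9}$$
Sums over rounds below run over $t_0\le t<T$.

**Step 2: The invariant.** We construct $y_t\in\mathcal X$, $H_t>0$ and $Y_t,B_t\ge0$ with
$$P_{\lambda_t}(y_t)\le\ell-\lambda_tH_t,\quad\|y_t-x_0\|\le Y_t,\quad\|x_t-y_t\|\le B_t,\quad r_t\le Y_t+B_t.\tag{10}$$
At time $t_0$, take $\theta=\min\{1,\lambda_{t_0}\zeta/D\}$ and set
$$y_{t_0}=\theta y^\circ+(1-\theta)x^*,\quad H_{t_0}=\varepsilon\zeta/r_{t_0},\quad Y_{t_0}=2D,\quad B_{t_0}=r_{t_0}+2D.$$
Lemma 1(b) gives $P_{\lambda_{t_0}}(y_{t_0})\le\ell-\theta\varepsilon$. Since $\max\{\lambda_{t_0},D/\zeta\}\le r_{t_0}/\zeta$, (10) holds.

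Given (10) at time $t$, put
$$w_t=(\|x_{t+1}-y_t\|-B_t)_+,\qquad\omega_t=w_t/r_t,\qquad\sigma_t=\log(u_{t+1}/u_t).$$
The triangle inequality gives $r_{t+1}\le Y_t+B_t+w_t$. Call round $t$ *active* if $w_t>0$.

In an inactive round, set $(y',H',Y',B')=(y_t,H_t,Y_t,B_t)$ and $\tau_t=0$.

In an active round, $\|x_{t+1}-y_t\|=B_t+w_t$, so Cauchy–Schwarz gives
$$\langle x_{t+1}-x_t,\,x_{t+1}-y_t\rangle\ge w_t(w_t+B_t).$$
Set
$$y'=x_{t+1},\quad H'=H_t+\frac{w_t(w_t+B_t)}{\lambda_t^2},\quad Y'=r_{t+1},\quad B'=0,\quad\tau_t=\frac{(1-\eta)H_t}{2u_t}.$$
By (3), $P_{\lambda_t}(y')\le\ell-\lambda_tH'$. By (4) and $f(x_{t+1})\ge\ell$,
$$\frac{\zeta^2}2\ge\Delta_{t+1}\ge H_t+\frac{w_t(w_t+2B_t)}{2\lambda_t^2}.$$
Using (9) and $w_t^2/\lambda_t^2=c^2u_t\omega_t^2$, we obtain in every active round
$$H'\le\zeta^2,\qquad\omega_t\le2\eta,\qquad\tau_t\le\min\{\eta,\sigma_t/2\}.\tag{11}$$

In both cases, we then contract towards $x^*$ by the factor
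$$\theta_t=\min\{\lambda_{t+1}/\lambda_t,\ \exp(-(\tau_t-\omega_t)_+)\}.$$
That is, we set
$$y_{t+1}=\theta_ty'+(1-\theta_t)x^*,\qquad H_{t+1}=\theta_t\lambda_tH'/\lambda_{t+1},$$
$$Y_{t+1}=\theta_tY'+(1-\theta_t)D,\qquad B_{t+1}=B'+(1-\theta_t)(Y'+D).$$
Lemma 1(b) and the triangle inequality give (10) at time $t+1$. Note that $H_{t+1}\le H'$, and that $\theta_t\ge e^{-\sigma_t/2}\ge1-\sigma_t/2$.

**Step 3: Growth not accounted for by $w_t$.** Let $F_t=(r_{t+1}-r_t-w_t)_+$ and $S_t=Y_t+B_t-r_t\ge0$. In every round,
$$S_{t+1}\le S_t-F_t+2(1-\theta_t)D.$$
This is an equality in inactive rounds. In active rounds it holds because $F_t\le S_t$ and $S_{t+1}=2(1-\theta_t)D$. Since $S_{t_0}=4D$,
$$\sum_tF_t\le D\big(4+\log(u_T/u_0)\big)\le\eta\,r_{t_0}.\tag{12}$$
Writing $\Omega=\sum_t\omega_t$, we get
$$\log(r_T/r_{t_0})\le\Omega+\eta.\tag{13}$$

**Step 4: Depth lost in contractions.** By (2) and (11),
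$$\log(\lambda_{t+1}/\lambda_t)\le\omega_t+F_t/r_t-\tau_t.$$
The definition of $\theta_t$ therefore gives
$$\log(H_{t+1}/H')\ge-(\omega_t-\tau_t)_+-F_t/r_t.\tag{14}$$

**Step 5: Depth gained in active rounds.** If no round is active, then $\Omega=0$, and (9) and (13) finish the proof. Otherwise, number the active rounds $l=1,2,\dots$. In this step only, subscripts refer to this numbering. Let $\gamma_l=\log(H'/H)$ be the gain in active round $l$. Put $m_l=\min\{1,\omega_l/\tau_l\}$ and $\tau_0=m_0=0$.

Let $r$ be the radius just after active round $l-1$. The contraction in that round makes
$$B\ge(1-\eta)(\tau_{l-1}-\omega_{l-1})_+\,r=(1-\eta)\tau_{l-1}(1-m_{l-1})\,r.$$
Until the next active round, $B$ does not decrease, and by (12) the radius grows by a factor of at most $1+\eta$. Hence
$$B_l/r_l\ge(1-2\eta)\tau_{l-1}(1-m_{l-1}),$$
which is trivially true for $l=1$. By the definitions of $H'$ and $\tau_l$,
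$$e^{\gamma_l}=1+(1-\eta)\frac{c^2\omega_l(\omega_l+B_l/r_l)}{2\tau_l}\ge1+(1-3\eta)Q_l,\tag{15}$$
where
$$Q_l=\frac{c^2}2\Big[\frac{\omega_l^2}{\tau_l}+\tau_{l-1}m_l(1-m_{l-1})\Big].$$

From $m_lm_{l-1}\le(m_l^2+m_{l-1}^2)/2$ and $0\le m_l-m_l^2/2\le1/2$, we get
$$\tau_{l-1}m_l(1-m_{l-1})\ge\tau_l(m_l-m_l^2)+\tfrac12E_l,$$
where
$$E_l=\tau_lm_l^2-\tau_{l-1}m_{l-1}^2-(\tau_l-\tau_{l-1})_+.$$
Moreover,
$$\frac{c^2}2\Big[\frac{\omega_l^2}{\tau_l}+\tau_l(m_l-m_l^2)\Big]=\frac{c^2\omega_l}2\max\Big\{1,\frac{\omega_l}{\tau_l}\Big\}\ge\kappa\omega_l+(\omega_l-\tau_l)_+.$$
The last inequality is the definition (6), applied with $\beta=\min\{1,\tau_l/\omega_l\}$. Thus
$$Q_l\ge Q_l':=\kappa\omega_l+(\omega_l-\tau_l)_++c^2E_l/4.$$
We have $Q_l\ge0$, and $Q'_l\le K\eta$ by (11). So (15) gives $\gamma_l\ge(1-K\eta)Q'_l$.

Let $\Gamma=\sum_l\gamma_l$. Since $u$ never decreases and contractions never increase $H$, we have $\tau_l\le e^{\gamma_{l-1}}\tau_{l-1}$ for $l\ge2$. Hence $(\tau_l-\tau_{l-1})_+\le\tau_l\gamma_{l-1}\le\eta\gamma_{l-1}$. Also $\tau_1\le\eta$, so telescoping gives $\sum_lE_l\ge-\eta(1+\Gamma)$. Summing the bounds on $\gamma_l$ and rearranging yields
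$$\Gamma\ge(1-K\eta)\sum_l\big[\kappa\omega_l+(\omega_l-\tau_l)_+\big]-K\eta.\tag{16}$$

**Step 6: Conclusion.** Add the gains (16) and the losses (14). Using (12) and $\sum(\omega-\tau)_+\le\Omega$, we obtain
$$\log(H_T/H_{t_0})\ge(\kappa-K\eta)\,\Omega-K\eta.$$
Applying (11) to the last active round gives $H_T\le\zeta^2$. With (13), it follows that
$$r_T\le Kr_{t_0}\,(1+\zeta r_{t_0}/\varepsilon)^{1/\kappa+K\eta}.$$
The bound $r_{t_0}\le KD\log^{16}T$ from (9) completes the proof. ∎

### B.3 Proof of Theorem 1

(i) Put $\delta=\varepsilon_T/(\zeta D)$. We may assume $\delta>1/T$. Since $P_\lambda(x^*)\le f^*$, Lemma 2 applies with $y^\circ=x^*$, $\varepsilon=\varepsilon_T$ and $\ell=f^*+\varepsilon_T$. Also $(1+1/\delta)^{K/\log T}\le K$. Lemma 4 then gives
$$\delta\le KL^K(1+1/\delta)^{1/\kappa}\,T^{-1/2}.$$
If $\delta\ge1$, the claim follows at once. Otherwise $\delta^{1+1/\kappa}\le KL^KT^{-1/2}$, which gives (i).

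(iii) Under interpolation, $P_\lambda\ge f^*$ for every $\lambda$. Then (3) with $y=x^*$ gives $d_{t+1}\le d_t$, so $r_T\le2D$. Apply Lemma 4.

(ii) If $P_\lambda\ge f^*$ for every $\lambda$, the proof of (iii) applies. Otherwise, fix $y^\circ$, $\lambda^\circ$ and $\varepsilon>0$ with $P_{\lambda^\circ}(y^\circ)\le f^*-\varepsilon$. Enlarge $D$ so that $D\ge\max\{\|y^\circ-x^*\|,\zeta\lambda^\circ\}$. Because $P_\lambda$ is nonincreasing in $\lambda$, Lemma 2 applies with $\ell=f^*$ and gives $r_T=\mathcal O(\log^KT)$. Apply Lemma 4. ∎

## C Proof of Theorem 2

### C.1 Normalization

The recursion (1)–(2) is equivariant under rescaling the variables and the losses, with $r_0$ and $u_0$ rescaled accordingly. We may therefore take $r_0=1$ and $\zeta=6$.

The losses (7) are convex and $3$-Lipschitz, so Assumption 4 holds. Averaging their third pieces gives $f\ge\varepsilon|b-1|$, while $f(0,1,0)=0$. Thus $x^*=(0,1,0)$ is a minimizer with $D_0=1$, and $f-f^*\ge\varepsilon$ on the plane $b=0$. It suffices to keep the iterates in this plane.

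**Lemma 5.** *Suppose that $x_t=(a_t,0,0)$ with $a_t\ge0$, and that $\lambda_t\ge\varepsilon$. Then $x_{t+1}=(a_{t+1},0,0)$ with $a_{t+1}\ge a_t$. Put*
$$Z_t=1+a_t,\qquad\xi_t=1-Z_t/Z_{t+1},\qquad v_t=\min\{1,\varepsilon Z_{t+1}^\beta/\lambda_t\}.$$
*Then $\xi_t=\beta\varepsilon\lambda_t(1-v_t)Z_{t+1}^{\beta-2}$. If $v_t<1$, then also*
$$\xi_t=\frac{\beta v_t(1-v_t)\lambda_t^2}{Z_{t+1}^2},\qquad\Delta_{t+1}=v_t\Big(1+Z_{t+1}^{-\beta}-\frac{v_t}2-\frac{\beta(1-v_t)\xi_t}2\Big).\tag{17}$$

*Proof.* First omit the third piece of $f_+$. The proximal point $(a,b,s)$ of the remaining function satisfies
$$a=a_t+\lambda_t(1-v)\varepsilon\psi'(a),\qquad b=0,\qquad s=-\lambda_tv,$$
where $v\in[0,1]$ is the multiplier of the second piece.

We cannot have $v=0$, since then $s=0$ and the first piece would be inactive. If $v<1$, both pieces are active, so $\lambda_tv=\varepsilon\psi(a)$. If $v=1$, then $\lambda_t\le\varepsilon\psi(a)$. Hence $v=\min\{1,\varepsilon\psi(a)/\lambda_t\}$, and the function value is $s=-\min\{\lambda_t,\varepsilon\psi(a)\}\le-\varepsilon$.

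At this point the third piece equals $\varepsilon+2s\le s$, so restoring it does not change the proximal point. The other client returns $(a,0,-s)$. Thus $x_{t+1}=(a,0,0)$, $v=v_t$ and $f(x_{t+1})=\varepsilon$, and
$$\lambda_t\Delta_{t+1}=\Big(\varepsilon+\lambda_tv_t-\frac{\lambda_t^2v_t^2+\xi_t^2Z_{t+1}^2}{2\lambda_t}\Big)_+.$$
The stated formulas follow by substitution. ∎

### C.2 The drift phase

Put
$$p=\beta+\frac{c^2}{2\beta}-j,\qquad q=\beta-\frac{c^2}{2\beta}+j-2.$$
We choose $\beta$ as follows.

- If $j=1$, take $\beta=\min\{1,c/\sqrt2\}$. Then $p=\kappa(c)$ and $q<0$.
- If $j=2$ and $c<\sqrt2$, take $\beta$ slightly below $c/\sqrt2$. Then $p<0$ and $q<0$.

So $p>0$ in case (i) of the theorem, $p<0$ in case (ii), and $q<0$ in both.

**Lemma 6.** *There is a constant $k_0\in(0,1]$ with the following property. If $\varepsilon\le k_0$, then for as long as $\varepsilon Z_t^p\le k_0$, we have $\lambda_t\ge\varepsilon$ and Lemma 5 applies to round $t$.*

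*Proof.* We use induction, with the additional hypotheses
$$v_s,\xi_s\le\tfrac12\quad(s<t),\qquad\sum_{s<t}\xi_s(v_s+\xi_s)\le1.\tag{18}$$
No constant in this proof depends on $k_0$ or $\varepsilon$.

Since $a_s$ is nondecreasing, $r_s=\max\{1,Z_s-1\}\in[Z_s/2,Z_s]$. From (17) and $u_s=r_s^{2j}/(c^2\lambda_s^2)$,
$$\frac{u_{s+1}}{u_s}-1=\frac{c^2\xi_s}{\beta}\cdot\frac{Z_{s+1}^2\,r_{s+1}^{2j-2}}{r_s^{2j}}\cdot\frac{\Delta_{s+1}}{v_s(1-v_s)}=\frac{c^2\xi_s}\beta\Big(1+\mathcal O\big(v_s+\xi_s+Z_{s+1}^{-\beta}\big)\Big).$$
Also $\log(Z_{s+1}/Z_s)=\xi_s+\mathcal O(\xi_s^2)$, and
$$\sum_{s<t}\xi_sZ_{s+1}^{-\beta}\le\int_1^\infty Z^{-1-\beta}\,dZ=1/\beta.$$
Taking logarithms, summing and using (18), we get $|\log(u_t/u_0)-(c^2/\beta)\log Z_t|\le K$. Consequently,
$$kZ_t^{\,j-c^2/(2\beta)}\le\lambda_t\le KZ_t^{\,j-c^2/(2\beta)}.$$

In particular, $\varepsilon Z_t^\beta/\lambda_t\le K\varepsilon Z_t^p\le Kk_0$. For small $k_0$ this gives $\lambda_t\ge\varepsilon$, so Lemma 5 applies. It yields $\xi_t\le K\varepsilon Z_t^q\le1/2$. Hence $Z_{t+1}\le2Z_t$ and $v_t\le K\varepsilon Z_t^p\le1/2$. The same bounds hold in the earlier rounds, so
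$$\sum_{s\le t}\xi_s(v_s+\xi_s)\le K\varepsilon\int_1^{Z_{t+1}}(Z^p+Z^q)\frac{dZ}Z\le K(\varepsilon Z_t^p+\varepsilon)\le1$$
for small $k_0$. This proves (18) for $t+1$. ∎

### C.3 Completing the proof

*Case (ii).* Take $\varepsilon=k_0$. Since $p<0$ and $Z_t\ge1$, Lemma 6 applies in every round. All iterates lie in the plane $b=0$.

*Case (i).* Take $\varepsilon=k_1T^{-\alpha(c)}$ with $k_1\le k_0$. Lemma 6 applies until $Z_t$ first exceeds $(k_0/\varepsilon)^{1/\kappa}$. From then on, $r_t\ge\frac12(k_0/\varepsilon)^{1/\kappa}$. By Lemma 1(c), $u_t\le KT$ for $t\le T$. In these later rounds, therefore,
$$\lambda_t\ge k\,\varepsilon^{-1/\kappa}\,T^{-1/2}\ge\varepsilon$$
for small $k_1$, because $\alpha(c)(1+1/\kappa)=1/2$. Lemma 5 thus applies to every round $t<T$, and $x_0,\dots,x_T$ lie in the plane $b=0$.

*Smooth losses.* Fix $T$, and convolve $f_\pm$ with a smooth radial probability density supported in a ball of radius $\delta$. This preserves convexity and the Lipschitz bound, and changes each loss by at most $3\delta$.

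Near $x^*$ the first piece of (7) is inactive, so $f$ is locally symmetric about $x^*$. Hence $x^*$ remains a minimizer for small $\delta$.

Proximal points are continuous under uniform perturbations of the loss, and in the centre and weight. So the first $T$ rounds of (1)–(2) converge to the unsmoothed ones as $\delta\to0$. For small $\delta$, the error on the convex hull of the iterates is at least $\varepsilon/2$. ∎

## D Limitations and Future Work

The upper and lower bounds match up to logarithmic factors, which we have not optimized. Their constants depend on the ratio $u_0/(\zeta^2r_0^{2j-2})$. We do not determine the rate of FedProxLoD at $c=1/\sqrt2$, or of FedProxWLoD for $c\ge\sqrt2$. As in the analysis of [LoD], clients solve their proximal problems exactly, and the global loss is evaluated exactly.

The lower bounds concern these two rules and do not limit federated methods in general. In particular, the logarithmic damping of Ivgi et al. (2023) avoids them. If $c$ is replaced by $1+\log(u_t/u_0)$ in FedProxLoD, the growth factors in the proof of Lemma 3 have a bounded product, and the proof of Lemma 4 gives $\widetilde{\mathcal O}(\zeta D/\sqrt T)$. Theorems 1 and 2 give the worst-case cost of omitting this damping.
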